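\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=27mm]{geometry}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proofbox}{\hspace*{\fill}$\Box$}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent Proof.}{\proofbox\medskip}

\title{\bf Superpolynomially Many Changes of Switching Structure in Infeasible Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\noindent\sf
Suppose that the bound on the control of a linear system is too tight for two given states to be joined. Under a controllability assumption, the best approximation control is then known to be bang--bang. We ask how often its switching structure can change as the bound varies. For every controllable time-invariant single-input system with $n\ge32$ states and real eigenvalues, we construct an open set of initial states for which the number of switchings changes, and the initial sign of the control reverses, at least $2^{\lfloor\sqrt{n/2}\rfloor-3}$ times. This happens although the control never switches more than $n-1$ times. For specially chosen diagonal systems with two inputs and even order $n\ge4$, we obtain $2^{n/2-1}$ reversals. For the chain of $n$ integrators, we also prove an upper bound of $n^{O(n)}$.}
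\end{abstract}

\section{Introduction}

A control problem with fixed end states becomes infeasible once the bound $a$ on the control falls below a critical value $a_c$. One may then look for the control that respects the bound and is closest, in $L^2$, to the set of controls that join the end states. Burachik, Kaya and Moursi~\cite{BKM} show that, under componentwise controllability, this \emph{best approximation control} is bang--bang, and that its sign is that of the gap function between the two constraint sets.

Their theorem concerns one value of $a$ at a time. Their experiments, however, show a very regular dependence on $a$. The number of switchings stays fixed for a double integrator and a damped oscillator, and it goes down together with $a$ for a machine tool manipulator~\cite[Section~5]{BKM}. The infeasible double integrator has since been solved by Burachik, Caldwell, Kaya and Moursi~\cite{BCKM}. It is natural to ask whether the bang--bang theorem can be strengthened to say that the switching structure is monotone in $a$, or at least that it changes only polynomially often in the number $n$ of states. This matters if one follows the solution in $a$ with the switching times as unknowns, since the unknowns must be redefined at every change.

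Much is known about the switchings of a single bang--bang extremal. With real eigenvalues, each component switches at most $n-1$ times, by Feldbaum's classical argument (see~\cite{PBGM}). With imaginary eigenvalues, the number can grow linearly with the horizon~\cite{DOM}. Such results do not tell us how often the number changes along a family of problems.

In finite-dimensional optimization, on the other hand, exponentially long solution paths are well known. Following the example of Klee and Minty~\cite{KM}, they were found for parametric linear programs by Murty~\cite{Murty}, for support vector machines by G\"artner, Jaggi and Maria~\cite{GJM}, and for the Lasso by Mairal and Yu~\cite{MY}. The last paper is the closest to ours, because the gap function solves an $L^1$-penalized least squares problem. We borrow from these works the idea of adding variables that make the previous path repeat itself. In all of them the matrix of the problem is designed for the purpose. If a control system is prescribed, only the boundary data are free, and they enter through just $n$ numbers.

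We prove that these $n$ numbers suffice for a superpolynomial lower bound. For \emph{every} controllable time-invariant single-input system with real eigenvalues and $n\ge2(k+3)^2$, $k\ge1$, there is an open set of initial states for which the switching structure changes at least $2^k$ times. Even the direction in which the control first pushes is reversed $2^k$ times. With two inputs and a system of our own choice, $2k+2$ states are enough. We are not aware of an earlier superpolynomial lower bound of this kind for continuous-time bang--bang control. These are worst-case results about the exact structure, and the arcs that appear and disappear in our examples are very short.

Section~\ref{sec:prelim} derives an equation for the gap function. Section~\ref{sec:one} contains the main result, Theorem~\ref{thm:one}, and Section~\ref{sec:two} the two-input example, Theorem~\ref{thm:two}. In Section~\ref{sec:chain} we turn to chains of integrators, for which Theorem~\ref{thm:upper} gives an upper bound. Section~\ref{sec:conc} lists what remains open.

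\section{Preliminaries}\label{sec:prelim}

We consider the time-invariant system
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0,\quad x(1)=x_1,
\end{equation}
where $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. Any other horizon reduces to $[0,1]$ by rescaling time. We assume throughout that the system is controllable with respect to each input, that is, $A$ and each column of $B$ satisfy the Kalman rank condition. As in~\cite{BKM}, let ${\cal A}$ be the set of $u\in L^2([0,1];\R^m)$ for which \eqref{sys} has a solution, and let
\[
{\cal B}_a:=\{u\ :\ |u_i(t)|\le a\ \text{ for a.e. }t,\ \ i=1,\dots,m\}.
\]
If $(u_{\cal A},u_{\cal B})\in{\cal A}\times{\cal B}_a$ minimizes $\|u_{\cal A}-u_{\cal B}\|$, then $u_{\cal B}$ is a \emph{best approximation control} and $u_{\cal A}-u_{\cal B}$ is the \emph{gap function}. Norms and inner products of functions are those of $L^2$.

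The space of switching functions,
\[
V:=\{t\mapsto B^Te^{-A^Tt}\lambda\ :\ \lambda\in\R^n\},
\]
has dimension $n$. Let $P$ be the orthogonal projector onto $V$. Since $u\in{\cal A}$ means that $\int_0^1e^{-At}Bu\,dt=e^{-A}x_1-x_0$, we have ${\cal A}=\{u:Pu=g\}$ for a unique $g\in V$. For fixed $x_1$, the map $x_0\mapsto g$ is an affine bijection from $\R^n$ to $V$. We may therefore choose $g$ instead of $x_0$.

The first lemma restates the optimality conditions of~\cite{BKM}. Write $\Sgn y:=\{\sgn y\}$ for $y\ne0$ and $\Sgn0:=[-1,1]$.

\begin{lemma}[Gap Equation]\label{lem:gap}
The gap function $v=v(a,g)$ is the unique $v\in V$ such that
\begin{equation}\label{gap}
v+aP\sigma=g\quad\text{for some measurable $\sigma$ with }\ \sigma_i(t)\in\Sgn v_i(t)\ \text{ a.e.},\ \ i=1,\dots,m.
\end{equation}
The best approximation controls are the corresponding functions $a\sigma$. Moreover,
\[
v(a,g)=a\,v(1,g/a),\qquad \|v(a,g)-v(a,g')\|\le\|g-g'\|.
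\]
\end{lemma}
\begin{proof}
The point of ${\cal A}$ nearest to $u$ is $u+g-Pu$. Hence $u\in{\cal B}_a$ is a best approximation control if and only if $Pu$ is the projection of $g$ onto the compact convex set $P{\cal B}_a$. With $v:=g-Pu\in V$, this says that $\langle v,u'-u\rangle\le0$ for all $u'\in{\cal B}_a$, or equivalently that $u_i\in a\Sgn v_i$ a.e. The scaling identity follows from \eqref{gap}. The inequality holds because the identity minus the projector onto a closed convex set is nonexpansive.
\end{proof}

The problem is infeasible, i.e., $a<a_c$, exactly when $v\ne0$. In that case each $v_i$ is a nonzero analytic function, by controllability. The best approximation control $u^a$ is then unique, and $u^a_i=a\sgn v_i$ has finitely many switchings in $(0,1)$. When $m=1$, we denote their number by $N(a)$, and call the pair $(\sgn u^a(0^+),N(a))$ the \emph{switching structure}.

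\medskip\noindent{\bf The Chebyshev Condition.}\ \ Our main result uses only the following property.
\begin{itemize}
\item[(C)] $m=1$, and for some $\bar t>1$ every nonzero element of $V$ has at most $n-1$ zeros in $[0,\bar t\,]$, counted with multiplicity.
\end{itemize}
If $A$ has real eigenvalues, then (C) holds, since by Rolle's theorem a nonzero element of $V$ has at most $n-1$ zeros on the whole real line. Condition (C) also holds for any controllable single-input system whose horizon, before rescaling, is short enough. Otherwise Rolle's theorem and compactness would produce a nonzero switching function with a zero of order $n$ at $0$, against the Kalman condition.

Under (C) we have $N(a)\le n-1$. Let $K_t\in V$ be defined by $\langle K_t,h\rangle=h(t)$ for all $h\in V$. By (C), the functions $K_t$ at any $n$ distinct points of $[0,1]$ are linearly independent.

\section{A Lower Bound for Single-Input Systems}\label{sec:one}

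If the gap function is close to having a double zero, a small change in $a$ can open a short arc of the control there. In a suitable limit, this arc acts as a constraint that keeps the gap function nonnegative at that point. We first construct a problem for polynomials, with finitely many such constraints, whose solution oscillates in a parameter (Lemma~\ref{lem:fold}). We then reproduce it in $V$ near $t=0$ (Lemmas~\ref{lem:steer} and~\ref{lem:transfer}), and finally turn the constraints into short arcs (Lemma~\ref{lem:arcs}).

\subsection{A folding construction for polynomials}

Let $\Pi_r$ be the space of polynomials of degree less than $r$, with $\Pi_0=\{0\}$. For a set $J$ of $r$ points, let $L_\zeta\in\Pi_r$, $\zeta\in J$, be its Lagrange basis. Let $\Theta_k$ be the set of odd integers $\tau$ with $|\tau|<2^{k+1}$, and define $\chi_k:\Theta_k\to\{-1,1\}$ by
\[
\chi_0(\tau):=\tau,\qquad \chi_k(\tau):=\chi_{k-1}(|\tau|-2^k).
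\]
As $\tau$ increases, $\chi_k$ runs through the values of $\chi_{k-1}$ backwards and then forwards. So it changes sign $2^k$ times. For $k\ge1$ its first and last values are $1$.

\begin{lemma}[Folding]\label{lem:fold}
Let $k\ge0$ and $r:=k(k+1)/2$. There exist a set $\Xi\subset(0,\infty)$ of $2r$ points, a function $q:\Xi\cup\{0\}\to\R$, a polynomial $d$ of degree $r+k$ with positive leading coefficient, and a linear functional $\ell$ on $\Pi_r$, with the following property. For each $\tau\in\Theta_k$ there are a set $J_\tau\subset\Xi$ of $r$ points and a polynomial $p_\tau\in\Pi_r$ such that, with $H_\tau:=q+\tau d+p_\tau$,
\begin{enumerate}
\item[(a)] $H_\tau=0$ on $J_\tau$, $H_\tau>0$ on $\Xi\setminus J_\tau$, and $\sgn H_\tau(0)=\chi_k(\tau)$;
\item[(b)] $\ell(L_\zeta)>0$ for every element $L_\zeta$ of the Lagrange basis of $J_\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $k=0$ take $\Xi=\emptyset$, $q(0)=0$ and $d=1$. Let $k\ge1$, and mark the objects constructed for $k-1$ with primes. Then $r'=r-k$, and $d'$ has degree $r'+k-1=r-1$. In particular $d'\in\Pi_r$.

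\smallskip\noindent\emph{Step 1: The new data.} Put $T(y):=\eta^{-1}y(y-1)\cdots(y-k)$. For small $\eta>0$ and each $s=\pm1$, the equation $T(y)=-s$ has distinct positive solutions $y_1^s,\dots,y_k^s$, with $y_j^s\to j$ as $\eta\to0$. Hence the numbers
\begin{equation}\label{weights}
\sum_{i=1}^k\Big(\frac{i}{y_j^s}\Big)^{r'}\prod_{l\ne j}\frac{i-y_l^s}{y_j^s-y_l^s}\,,\qquad j=1,\dots,k,\quad s=\pm1,
\end{equation}
tend to $1$. Fix $\eta$ so that they are all positive, and fix a linear extension $\tilde\ell$ of $\ell'$ to $\Pi_r$. All estimates below refer to a further parameter $R\to\infty$.

Call the points of $\Xi'\cup\{0\}$ \emph{old} and the $2k$ points $Ry_j^s$ \emph{new}. Let $\Xi$ consist of $\Xi'$ and the new points. Set $q:=q'-2^kd'$ at the old points and $q:=0$ at the new ones, and
\[
d(\xi):=d'(\xi)\,T(\xi/R),\qquad \ell(p):=\tilde\ell(p)+R^{1/2-r'}\sum_{i=1}^kp(Ri).
\]
Then $d$ has degree $r+k$ and positive leading coefficient. For $\tau\in\Theta_k$, put
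\[
\tau':=|\tau|-2^k\in\Theta_{k-1},\qquad J_\tau:=J'_{\tau'}\cup\{Ry_j^{\sgn\tau}:j=1,\dots,k\}.
\]
The product formula for the Lagrange basis of $J_\tau$ gives the following facts.
\begin{itemize}
\item If $\zeta$ is old, then $L_\zeta$ converges coefficientwise to the Lagrange polynomial $L'_\zeta$ of $J'_{\tau'}$, and $L_\zeta(Ry)=O(R^{r'-1})$ for fixed $y$.
\item If $\zeta$ is new, then the coefficients of $L_\zeta$ are $O(R^{-r'})$, and $L_\zeta(Ry)=O(1)$ for fixed $y$. Moreover, $\sum_{i=1}^kL_\zeta(Ri)$ tends to one of the numbers \eqref{weights}.
\end{itemize}

\noindent\emph{Step 2: Property (b).} If $\zeta$ is old, then $\ell(L_\zeta)=\tilde\ell(L_\zeta)+O(R^{-1/2})\to\ell'(L'_\zeta)>0$. If $\zeta$ is new, then $R^{r'-1/2}\ell(L_\zeta)=O(R^{-1/2})+\sum_iL_\zeta(Ri)$ has a positive limit.

\smallskip\noindent\emph{Step 3: Property (a).} Set $p_\tau:=|\tau|d'+p'_{\tau'}+e$, where $e\in\Pi_r$ is determined by the requirement that $H_\tau=0$ on $J_\tau$. Then
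\begin{align}
H_\tau(\xi)&=H'_{\tau'}(\xi)+\tau d'(\xi)T(\xi/R)+e(\xi)&&\text{at old points},\label{old}\\
H_\tau(\xi)&=(|\tau|-s\tau)\,d'(\xi)+p'_{\tau'}(\xi)+e(\xi)&&\text{at }\xi=Ry_j^s.\label{new}
\end{align}
Since $T(0)=0$, equation \eqref{old} gives $e=O(R^{-1})$ at the old points of $J_\tau$. Equation \eqref{new} gives $e=-p'_{\tau'}=O(R^{r'-1})$ at the new points of $J_\tau$. Writing $e=\sum_{\zeta\in J_\tau}e(\zeta)L_\zeta$, we conclude that $e=O(R^{-1})$ at all old points and $e=O(R^{r'-1})$ at all new points.

Therefore $H_\tau\to H'_{\tau'}$ at the old points. At a new point outside $J_\tau$ we have $H_\tau=2|\tau|d'+O(R^{r'-1})$. This is positive for large $R$, since $d'$ has degree $r-1>r'-1$ and positive leading coefficient. As $\Theta_k$ is finite, one large $R$ gives (a) and (b) for all $\tau$.
\end{proof}

\subsection{Sign functions with prescribed moments}

We cannot choose freely the direction in which a change of $a$ perturbs \eqref{gap}. That direction is $P\sigma$, and it depends on the control itself. The next lemma will let us make $P\sigma$ imitate the polynomial $d$, at the cost of a few extra switchings.

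A \emph{sign function} is a step function on $[0,1]$ with values $\pm1$. The Hobby--Rice theorem~\cite{HR} states that, for every integrable $f:[0,1]\to\R^l$, there is a sign function $\sigma_0$ with at most $l$ jumps such that $\int_0^1\sigma_0f\,dt=0$.

\begin{lemma}[Prescribed Moments]\label{lem:steer}
Let $f:[0,1]\to\R^l$ be continuous, with linearly independent components. There exist $t_0\in(0,1)$ and a neighbourhood $U$ of $0$ in $\R^l$ such that every point of $U$ equals $\int_0^1\sigma f\,dt$ for some sign function $\sigma$ that has at most $5l$ jumps and equals $1$ on $[0,t_0]$.
\end{lemma}
\begin{proof}
Take $\sigma_0$ as above, with $\sigma_0=1$ near $0$. Let $E$ be the set of its continuity points in $(0,1)$, and let $F:=-2\sigma_0f$. The convex cone generated by $F(E)$ is $\R^l$. Otherwise $c^TF\le0$ on $E$ for some $c\ne0$, and $\int_0^1F\,dt=0$ would force $c^Tf\equiv0$.

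Choose a basis of $\R^l$ in $F(E)$. By Carath\'eodory's theorem for cones, the negative of its sum is a nonnegative combination of at most $l$ elements of $F(E)$. We obtain distinct $s_1,\dots,s_M\in E$, $M\le2l$, such that the $F(s_i)$ span $\R^l$ and $\sum_ic_iF(s_i)=0$ with all $c_i>0$. The map
\[
\Phi(y):=\sum_{i=1}^M\int_{s_i}^{s_i+y_i}F(t)\,dt
\]
is a $C^1$ submersion near $0\in\R^M$, and $(c_1,\dots,c_M)$ is tangent to $\Phi^{-1}(0)$ at $0$. Hence $\Phi(y^*)=0$ at points $y^*$ with positive entries arbitrarily close to $0$. Fix such a point, close enough to $0$, and let $U$ be the image of a small neighbourhood of it. For $y$ in that neighbourhood, the intervals $[s_i,s_i+y_i]$ are disjoint. Reversing $\sigma_0$ on them gives a sign function $\sigma$ with at most $l+2M$ jumps and $\int_0^1\sigma f\,dt=\Phi(y)$. Any $t_0>0$ smaller than all the $s_i$ and all the jump points of $\sigma_0$ will do.
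\end{proof}

\subsection{Transfer to the space of switching functions}

Let ${\cal T}\subset(0,1)$ be finite and let $y\in V$. We call $h\in V$ a \emph{strict contact solution} for $y$ on ${\cal T}$, with \emph{contact set} ${\cal J}\subset{\cal T}$, if
\begin{equation}\label{contact}
h=y+\sum_{t\in{\cal J}}\mu_tK_t\ \text{ with all }\mu_t>0,\qquad h=0\text{ on }{\cal J},\qquad h>0\text{ on }{\cal T}\setminus{\cal J}.
\end{equation}
These are the optimality conditions, with strict complementarity, for projecting $y$ onto the cone $\{h\in V:h\ge0\text{ on }{\cal T}\}$.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $m=1$, $k\ge1$, $r=k(k+1)/2$ and $n\ge2(k+3)^2$. There exist a set ${\cal T}\subset(0,1)$ of $2r$ points, a sign function $\sigma$, a function $Q\in V$ and a number $c>0$ such that
\begin{enumerate}
\item[(a)] $\sigma$ has at most $10k+10$ jumps and equals $1$ on $[0,t_0]$ for some $t_0>\max{\cal T}$;
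\item[(b)] for each $\tau\in\Theta_k$, there is a strict contact solution $h$ for $Q+c\tau P\sigma$ on ${\cal T}$, with exactly $r$ contact points and with $\sgn h(0)=\chi_k(\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the data of Lemma~\ref{lem:fold}, and extend $q$ to a polynomial of degree at most $2r$. Both $q$ and $d$ have degree less than $n$. Denote their coefficients by $q_j$ and $d_j$, $0\le j<n$, and put $\ell_j:=\ell(\xi^j)$ for $j<r$.

By the Kalman condition, the first $n$ Taylor coefficients at $0$ are coordinates on $V$. Orthogonalizing the corresponding basis in the order $j=n-1,\dots,0$ gives an orthogonal basis of $V$ with $\varphi_j(t)=t^j+O(t^{j+1})$. Let $\nu_j:=\|\varphi_j\|^2$. For $\eps\in(0,1]$ define
\[
\psi_j(\xi):=\eps^{-j}\varphi_j(\eps\xi),\qquad \kappa_j:=\nu_j\,\eps^{2r-1-2j}.
\]
As $\eps\to0$, we have $\psi_j(\xi)\to\xi^j$. Also $\kappa_j\to0$ for $j<r$, and $\kappa_j\to\infty$ for $j\ge r$.

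\smallskip\noindent\emph{Step 1: The data.} Let $I$ be the set of indices $j\ge0$ with $r-k-1\le j\le r+k$, so that $|I|\le2k+2$. Apply Lemma~\ref{lem:steer} to $f=(\varphi_j)_{j\in I}$. If $\rho>0$ is small enough, then for every $\eps\in(0,1]$ that lemma provides a sign function $\sigma$, depending on $\eps$, with
\[
\langle\sigma,\varphi_j\rangle=\rho\,\nu_j\,\eps^{r+k-j}d_j\qquad(j\in I).
\]
Neither $\rho$ nor $t_0$ depends on $\eps$. Hence (a) holds with ${\cal T}:=\eps\Xi$ when $\eps$ is small. Put $c:=\rho^{-1}\eps^{-r-k}$. Then
\[
cP\sigma=\sum_{j<n}D_j\,\eps^{-j}\varphi_j,\qquad D_j:=\frac{\eps^{j-r-k}\langle\sigma,\varphi_j\rangle}{\rho\,\nu_j}.
\]
For $j\in I$ we have $D_j=d_j$. For $j>r+k$ we have $D_j=O(\eps)$ and $d_j=0$. For $j<r-k-1$ we have $\kappa_jD_j=O(\eps^{r-k-1-j})=O(\eps)$. Consequently,
\begin{equation}\label{Dlim}
\kappa_jD_j\to0\quad(j<r),\qquad D_j\to d_j\quad(j\ge r).
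\end{equation}
Finally, set
\[
Q:=\sum_{j<n}q_j\,\eps^{-j}\varphi_j-\sum_{j<r}\frac{\ell_j}{\kappa_j}\,\eps^{-j}\varphi_j.
\]

\noindent\emph{Step 2: The contact solutions.} Fix $\tau\in\Theta_k$. We look for $h=\sum_{j<n}z_j\eps^{-j}\varphi_j$ and numbers $\lambda_\zeta$, $\zeta\in J_\tau$, such that
\[
h=Q+c\tau P\sigma+\eps^{1-2r}\sum_{\zeta\in J_\tau}\lambda_\zeta K_{\eps\zeta},\qquad h=0\text{ on }\eps J_\tau.
\]
Taking inner products with $\eps^{2r-1-j}\varphi_j$, we rewrite this as the square linear system
\begin{align*}
\kappa_j(z_j-q_j-\tau D_j)+\ell_j&=\textstyle\sum_\zeta\lambda_\zeta\psi_j(\zeta)&&(j<r),\\
z_j-q_j-\tau D_j&=\textstyle\kappa_j^{-1}\sum_\zeta\lambda_\zeta\psi_j(\zeta)&&(r\le j<n),\\
\textstyle\sum_jz_j\psi_j(\zeta)&=0&&(\zeta\in J_\tau).
\end{align*}
By \eqref{Dlim}, its coefficients and constant terms converge, as $\eps\to0$, to those of
\[
\sum_\zeta\lambda_\zeta\zeta^j=\ell_j\ \ (j<r),\qquad z_j=q_j+\tau d_j\ \ (j\ge r),\qquad \sum_jz_j\zeta^j=0\ \ (\zeta\in J_\tau).
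\]
This system is nonsingular, since the Vandermonde matrix of $J_\tau$ is. Its solution is $\lambda_\zeta=\ell(L_\zeta)$ and $\sum_jz_j\xi^j=H_\tau(\xi)$. So the system for small $\eps$ is solvable, with $\lambda_\zeta\to\ell(L_\zeta)$ and $h(\eps\xi)\to H_\tau(\xi)$ for $\xi\in\Xi\cup\{0\}$. By Lemma~\ref{lem:fold}, one small $\eps$ gives (b) for all $\tau\in\Theta_k$.
\end{proof}

\subsection{From contact points to short arcs}

\begin{lemma}[Short Arcs]\label{lem:arcs}
Assume {\rm(C)}. Suppose that the zeros of $\omega\in V$ in $[0,1]$ are the following: the point $0$, where $\dot\omega>0$; double zeros at the points of ${\cal T}\subset(0,1)$, where $\ddot\omega>0$; and $N_0$ simple zeros in $(0,1)$. Let $\sigma:=\sgn\omega$, $Q\in V$ and $\vartheta\in\R$. Suppose that $h$ is a strict contact solution for $Q+\vartheta P\sigma$ on ${\cal T}$, with contact set ${\cal J}$ and $h(0)\ne0$. Put
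\begin{equation}\label{gdelta}
g_\delta:=\delta^{-1}\omega+P\sigma+\delta^2Q,\qquad a_\delta:=(1+\delta^2\vartheta)^{-1}.
\end{equation}
Then, for all small $\delta>0$, the gap function $v=v(a_\delta,g_\delta)$ satisfies $\sgn v(0)=\sgn h(0)$ and $v(1)\ne0$, and its zeros in $(0,1)$ are simple. Their number is $N_0+2|{\cal J}|$ if $h(0)>0$, and $N_0+2|{\cal J}|+1$ if $h(0)<0$.
\end{lemma}
\begin{proof}
Let $s:=1+\delta^2\vartheta$ and $w:=v(1,sg_\delta)=sv$. Define $h_\delta\in V$ by $w=s\delta^{-1}\omega+\delta^2h_\delta$. We have
\[
sg_\delta=(s\delta^{-1}\omega+P\sigma)+\delta^2(sQ+\vartheta P\sigma),
\]
and $v(1,s\delta^{-1}\omega+P\sigma)=s\delta^{-1}\omega$ by \eqref{gap}. The inequality in Lemma~\ref{lem:gap} gives $\|h_\delta\|\le\|sQ+\vartheta P\sigma\|$. As $V$ is finite dimensional, $h_\delta$ is bounded in $C^2[0,1]$. The function $v$ is a positive multiple of
\[
\omega_\delta:=\omega+s^{-1}\delta^3h_\delta,
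\]
which tends to $\omega$ in $C^2[0,1]$. In particular $v\ne0$. Equation \eqref{gap} for $w$ now reads
\begin{equation}\label{hdelta}
h_\delta=sQ+\vartheta P\sigma+\int_0^1\Delta(t)K_t\,dt,\qquad \Delta:=\delta^{-2}(\sigma-\sgn\omega_\delta).
\end{equation}

\noindent\emph{Step 1: $h_\delta$ tends to $h$.} The function $\Delta$ vanishes outside a set on which $|\omega|=O(\delta^3)$. This set lies within $O(\delta^3)$ of the simple zeros of $\omega$, including $0$, and within $O(\delta^{3/2})$ of ${\cal T}$. The part near the simple zeros contributes $O(\delta)$ to \eqref{hdelta}. Near $t\in{\cal T}$ we have $\Delta\in\{0,2\delta^{-2}\}$ a.e. Let $\mu_t^\delta\ge0$ be the integral of $\Delta$ there. Then
\[
h_\delta=Q+\vartheta P\sigma+\sum_{t\in{\cal T}}\mu_t^\delta\,(K_t+o(1))+o(1).
\]
The $K_t$, $t\in{\cal T}$, are linearly independent, so the $\mu_t^\delta$ are bounded. Any limit point $(\bar h,\bar\mu)$ of $(h_\delta,\mu^\delta)$ satisfies $\bar\mu\ge0$ and $\bar h=Q+\vartheta P\sigma+\sum_t\bar\mu_tK_t$.

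Consider the corresponding subsequence and a point $t\in{\cal T}$. If $\bar h(t)<0$, then $\omega_\delta<0$ on an interval about $t$ whose length is at least a positive constant times $\delta^{3/2}$. This would give $\mu_t^\delta\to\infty$, so $\bar h(t)\ge0$. If $\bar h(t)>0$, then $\omega_\delta>0$ on a fixed neighbourhood of $t$, so $\bar\mu_t=0$.

Let $\mu$ be the multipliers of $h$ in \eqref{contact}, extended by zero to ${\cal T}$. Then
\[
\|\bar h-h\|^2=\sum_{t\in{\cal T}}(\bar\mu_t-\mu_t)(\bar h(t)-h(t))=-\sum_{t\in{\cal T}}\big(\bar\mu_th(t)+\mu_t\bar h(t)\big)\le0.
\]
Thus $\bar h=h$, and $\bar\mu=\mu$ by linear independence. It follows that $h_\delta\to h$ and $\mu^\delta\to\mu$.

\smallskip\noindent\emph{Step 2: Counting zeros.} Fix small disjoint intervals about the zeros of $\omega$. For small $\delta$, the function $\omega_\delta$ has no zero outside them, and has exactly one zero, which is simple, near each interior simple zero of $\omega$.

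On the interval about $t\in{\cal T}$, the function $\omega_\delta$ is strictly convex and is positive at both ends. If $t\notin{\cal J}$, then $h(t)>0$ and $\omega_\delta$ has no zero there. If $t\in{\cal J}$, then $\mu_t^\delta>0$, so $\omega_\delta$ takes negative values and has exactly two zeros, both simple.

On the interval at $0$ we have $\dot\omega_\delta>0$, and $\omega_\delta$ is positive at the right end. The value $\omega_\delta(0)=s^{-1}\delta^3h_\delta(0)$ has the sign of $h(0)$. So there is one simple zero if $h(0)<0$, and none if $h(0)>0$.
\end{proof}

\subsection{Oscillation of the best approximation control}

\begin{theorem}[Single-Input Lower Bound]\label{thm:one}
Let \eqref{sys} be a controllable single-input system with real eigenvalues or, more generally, one satisfying {\rm(C)}. Let $k\ge1$ be an integer with $n\ge2(k+3)^2$. Fix any $x_1\in\R^n$ and any nonempty open interval ${\cal I}\subset(0,\infty)$. Then there exist bounds $a_0<a_1<\dots<a_{2^k}$ in ${\cal I}$, an integer $N_*$, and a nonempty open set of initial states $x_0$, for each of which the problem is infeasible at every $a_j$ and
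\[
u^{a_j}(0^+)=(-1)^ja_j,\qquad
N(a_j)=\begin{cases}N_*,&\text{if $j$ is even},\\ N_*+1,&\text{if $j$ is odd}.\end{cases}
\]
In particular, if $n\ge32$, the switching structure can change at least $2^{\lfloor\sqrt{n/2}\rfloor-3}$ times on $(0,a_c)$.
\end{theorem}
\begin{proof}
By the scaling identity in Lemma~\ref{lem:gap}, we may assume that $1\in{\cal I}$. Take ${\cal T}$, $\sigma$, $Q$ and $c$ from Lemma~\ref{lem:transfer}, and let $N_0$ be the number of jumps of $\sigma$. Prescribe a simple zero at $0$, a double zero at each point of ${\cal T}$, and a simple zero at each jump of $\sigma$. The total multiplicity is
\[
1+4r+N_0\le2k^2+12k+11\le n-1.
\]
Add simple zeros in $(1,\bar t\,)$ until the total is $n-1$. These $n-1$ homogeneous linear conditions have a nonzero solution $\omega\in V$. By (C), the multiplicities are exact and $\omega$ has no further zero in $[0,\bar t\,]$. Choose its sign so that $\dot\omega(0)>0$. Then $\sgn\omega=\sigma$ a.e.\ on $[0,1]$, and $\ddot\omega>0$ on ${\cal T}$ by Lemma~\ref{lem:transfer}(a).

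Apply Lemma~\ref{lem:arcs} with $\vartheta=c\tau$ for each $\tau\in\Theta_k$. The function $g_\delta$ in \eqref{gdelta} does not depend on $\tau$. So, for one small $\delta$, we get a single initial state and bounds $(1+\delta^2c\tau)^{-1}\in{\cal I}$, strictly decreasing in $\tau$, at which the gap function is nonzero and has initial sign $\chi_k(\tau)$. The number of switchings is $N_*:=N_0+2r$ if $\chi_k(\tau)=1$, and $N_*+1$ otherwise. Since $\chi_k$ begins and ends with $1$ and changes sign $2^k$ times, we can select $a_0,\dots,a_{2^k}$ among these bounds.

Each selected gap function has only simple zeros and does not vanish at $0$ or $1$. By Lemma~\ref{lem:gap} it depends continuously on $x_0$, as an element of $V$. Hence the conclusions persist on a neighbourhood of the initial state.
\end{proof}

\begin{remark}[A Fixed Bound]\rm
If $x_1=0$, then $g$ is linear in $x_0$, and dividing $a$ by $s>0$ has the same effect on the switching structure as multiplying $x_0$ by $s$. Theorem~\ref{thm:one} then says that, for a fixed bound, the first action $u^a(0^+)$ reverses at least $2^k$ times along some ray of initial states.\proofbox
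\end{remark}

\section{An Exponential Lower Bound with Two Inputs}\label{sec:two}

The square root in Theorem~\ref{thm:one} arises because the $j$th fold in Lemma~\ref{lem:fold} uses $2j$ points. With two inputs and widely separated eigenvalues, each fold costs only two states.

\subsection{Widely separated eigenvalues}

Define $S(y,y'):=(y+y')/(|y|+|y'|)$ for $(y,y')\ne(0,0)$, and $S(0,0):=[-1,1]$. This is the mean of $\Sgn$ over the segment from $y$ to $y'$. It is nondecreasing in $y'$ and has a closed graph. Fix $s>0$. Given $b\in\R^2\setminus\{0\}$ and $\beta\in\R$, the \emph{step} $(b,\beta)$ sends $z\in\R^2$ to the point $z'=z+cb$, $c\in\R$, for which
\begin{equation}\label{step}
s\beta\in\tfrac12\,b^T(z+z')+b_1S(z_1,z_1')+b_2S(z_2,z_2').
\end{equation}
As a function of $c$, the right-hand side is $|b|^2c/2$ plus a bounded, nondecreasing, interval-valued map with a closed graph. So $z'$ exists and is unique. By uniqueness, local boundedness and the closedness of the graph of $S$, it depends continuously on $(z,b,\beta,s)$.

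\begin{lemma}[Separated Time Scales]\label{lem:layers}
Let $b^1,\dots,b^n\in\R^2$ have nonzero entries, and let $\beta_1,\dots,\beta_n\in\R$. Let $z^0:=0$, and let $z^j$ be the image of $z^{j-1}$ under the step $(b^j,\beta_j)$. For $\Lambda>1$, let $A=\diag(\Lambda,\Lambda^2,\dots,\Lambda^n)$, let $B$ have rows $(b^j)^T$, and define $g\in V$ by $\Lambda^j\langle g,e^{-\Lambda^jt}b^j\rangle=\beta_j$, $j=1,\dots,n$. Then $w:=v(1,sg)$ satisfies
\[
w(0)\to z^n\quad\text{and}\quad e^\Lambda w(1)\to z^1\qquad\text{as }\Lambda\to\infty.
\]
\end{lemma}
\begin{proof}
Write $w=\sum_ic_ie^{-\Lambda^it}b^i$. By \eqref{gap},
\begin{equation}\label{layer}
\Lambda^j\int_0^1e^{-\Lambda^jt}(b^j)^T(w+\sigma)\,dt=s\beta_j,\qquad j=1,\dots,n.
\end{equation}
The coefficient of $c_i$ in the $j$th equation tends to $(b^j)^Tb^i$, $|b^j|^2/2$ or $0$, according as $i<j$, $i=j$ or $i>j$. The limit matrix is triangular and invertible, and the terms with $\sigma$ are bounded. So the $c_i$ are bounded.

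Pass to a subsequence along which $c_i\to\bar c_i$, and put $\bar z^j:=\sum_{i\le j}\bar c_ib^i$. Substitute $y=e^{-\Lambda^jt}$ in \eqref{layer}. For fixed $y\in(0,1)$, the value of $w$ tends to $\bar z^{j-1}+y\bar c_jb^j$. If a component of this limit is not identically zero in $y$, the same component of $\sigma$ tends a.e.\ to its sign. Otherwise, the integral of that component of $\sigma$ stays in $[-1,1]$. By dominated convergence, $(\bar z^{j-1},\bar z^j)$ satisfies \eqref{step} for $(b^j,\beta_j)$. Hence $\bar z^j=z^j$ for all $j$, whatever the subsequence, and both limits follow.
\end{proof}

\subsection{The two-input example}

\begin{theorem}[Two-Input Lower Bound]\label{thm:two}
Let $k\ge1$ and $n=2k+2$. There is a system \eqref{sys} with $m=2$ and a real diagonal matrix $A$, controllable with respect to each input, with the following property. For every $x_1$ there are bounds $a_0<\dots<a_{2^k}$ and a nonempty open set of initial states, for each of which the problem is infeasible at every $a_j$ and
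\[
u_2^{a_j}(0^+)=(-1)^ja_j,\qquad u_2^{a_j}(1^-)=a_j.
\]
In particular, the number of switchings of $u^a_2$ changes at least $2^{n/2-1}$ times.
\end{theorem}
\begin{proof}
Let $\theta,\gamma>0$ be small. For $\tau\in\{i2^{-k}:i=0,\dots,2^k\}$ put $s:=1+\gamma\tau$, and write points of $\R^2$ as
\[
z=(2s-1+\gamma X,\ \gamma^2Y).
\]
We use three kinds of steps, whose parameters $(b,\beta)$ do not depend on $\tau$. We first compute their limits in the coordinates $(X,Y)$ as $\gamma\to0$, with $\theta$ fixed and the incoming $(X,Y)$ convergent.

\smallskip\noindent\emph{The initial step: $b=(1,\gamma^2\theta)$, $\beta=3/2$.} Starting from $z=0$, relation \eqref{step} gives $c=3s-2+O(\gamma^2)$. So the output $(X,Y)$ tends to $(\tau,\theta)$.

\smallskip\noindent\emph{The fold with parameter $\alpha$: $b=(1,\gamma)$, $\beta=2+\gamma\alpha$.} With $c=\gamma C$ we have $X'=X+C$ and $Y'=Y+C$. As long as $z_1,z_1'>0$, relation \eqref{step} becomes
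\[
s\alpha\in X+C/2+\gamma^2(Y+C/2)+S(Y,Y+C).
\]
The solution $C$ of this relation stays bounded, so indeed $z_1,z_1'>0$ for small $\gamma$. It tends to the unique solution of
\begin{equation}\label{foldlim}
\alpha\in X+C/2+S(Y,Y+C),
\end{equation}
which depends continuously on $(X,Y)$. We need two properties of \eqref{foldlim}:
\begin{align}
&\text{if $Y=0$ and $X\ge\alpha$, then }X'=\min\{X,\ 2(\alpha+1)-X\};\label{tent}\\
&\text{if $Y>0$, then }\sgn Y'=\sgn(\alpha-1-X+Y/2).\label{signY}
\end{align}
The first holds because $S(0,C)=\Sgn C$. For the second, evaluate the increasing right-hand side of \eqref{foldlim} at $C=-Y$.

\smallskip\noindent\emph{The reset: $b=(0,1)$, $\beta=(\theta-1)/(\theta+1)$.} Here $X'=X$ and $s\beta\in\gamma^2(Y+Y')/2+S(Y,Y')$. If $Y<0$, then $S(Y,\cdot)$ equals $\beta$ at $-\theta Y$ and is strictly increasing near that point. So in the limit $Y'=-\theta Y$.

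\smallskip
Our sequence of $n$ steps is as follows. It begins with the initial step. For $j=1,\dots,k$ it continues with the fold with $\alpha=2^{-j}-1$, followed by a reset. It ends with the fold with $\alpha=1+2^{-k-1}$.

Consider the limiting steps. We claim that, after $j$ pairs of a fold and a reset, $Y>0$ for small $\theta$, and
\[
(X,Y)\to\big(\operatorname{dist}(\tau,2^{1-j}\mathbb Z),\,0\big)\qquad\text{as }\theta\to0.
\]
This is true for $j=0$. Suppose it is true for $j-1$. By \eqref{tent} and continuity, the $j$th fold produces the stated limit of $X$ and a bounded $Y'$. By \eqref{signY}, $Y'<0$. The reset then gives $Y=-\theta Y'$, which is positive and tends to $0$. This proves the claim.

For $\tau=i2^{-k}$, the value of $X$ entering the last step thus tends to $0$ if $i$ is even, and to $2^{-k}$ if $i$ is odd. By \eqref{signY}, the final value of $Y$ has sign $(-1)^i$ for small $\theta$. Fix such a $\theta$, and then fix $\gamma$ so small that
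\[
\sgn z^n_2=(-1)^i\quad\text{and}\quad z^1_2>0\qquad(i=0,\dots,2^k).
\]
By continuity, these signs persist if the first entry of $b$ in each reset is changed from $0$ to a small positive number. Now Lemma~\ref{lem:layers} applies. The system is controllable with respect to each input, because $A$ has distinct eigenvalues and $B$ has no zero entry. For large $\Lambda$ we get $\sgn w_2(0)=(-1)^i$ and $w_2(1)>0$ for every $i$. Since $v(1/s,g)=w/s$, the bounds $1/s$, listed in increasing order, have the required properties. These persist for nearby $x_0$ by Lemma~\ref{lem:gap}. Finally, the number of switchings of $u_2^{a_j}$ has the parity of $j$.
\end{proof}

\section{Chains of Integrators}\label{sec:chain}

For the chain of $n$ integrators, $y^{(n)}=u$, we have $V=\Pi_n$, and Theorem~\ref{thm:one} applies. In this case we can also bound the number of changes from above, and determine the least order at which monotonicity fails.

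\subsection{An upper bound}

We use two classical facts. By the Markov--Luk\'acs theorem~\cite[Theorem~1.21.1]{Szego}, a polynomial of degree at most $e$ is nonnegative on $[0,1]$ if and only if it can be written as $p_1^2+t(1-t)p_2^2$ for even $e$, or as $tp_1^2+(1-t)p_2^2$ for odd $e$, with both terms of degree at most $e$. The polynomials $p_1$ and $p_2$ then have $e+1$ coefficients in total. By Milnor's theorem~\cite{Milnor}, a subset of $\R^M$ defined by polynomial equations of degree at most $D$ has at most $D(2D-1)^{M-1}$ connected components.

\begin{theorem}[Upper Bound]\label{thm:upper}
For the chain of $n\ge2$ integrators and any end states, $(0,a_c)$ is a union of at most $(2n+3)^{2n+4}$ intervals, possibly single points, on each of which the switching structure is constant.
\end{theorem}
\begin{proof}
Fix one of the $2n$ possible structures $(s,N)$, where $s=\pm1$ and $0\le N\le n-1$. By Lemma~\ref{lem:gap}, it occurs at $a>0$ if and only if there are times $0<t_1<\dots<t_N<1$ and a nonzero polynomial $p$ of degree at most $n-1-N$, nonnegative on $[0,1]$, such that
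\[
\int_0^1t^j\Big(s\,p(t)\prod_{i=1}^N(t_i-t)+a\,\sigma(t)-g(t)\Big)dt=0,\qquad j=0,\dots,n-1.
\]
Here $\sigma$ is the sign function that starts with $s$ and jumps at the $t_i$. Write $p$ in Markov--Luk\'acs form. We obtain polynomial equations of degree at most $n+1$ in $n+1$ unknowns, namely $a$, the $t_i$, and the coefficients of $p_1$ and $p_2$.

There are also at most $n+2$ strict inequalities of degree at most $2$. They express that $a>0$, that the times are ordered, and that the squares of the coefficients have a positive sum. Replace each inequality $f>0$ by an equation $fy^2=1$ with a new unknown $y$. This gives an algebraic set in at most $2n+3$ unknowns, with equations of degree at most $n+2$. It has at most $(n+2)(2n+3)^{2n+2}$ components, and each projects onto an interval of values of $a$. Summing over the $2n$ structures gives the bound.
\end{proof}

\subsection{Double and triple integrators}

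For the double integrator, $N$ is nondecreasing on $(0,a_c)$ for all end states. Indeed, $N\le1$. Suppose that $N(a)=0$, say with $v=v(a,g)\ge0$. Then $g=v+a$, because constants belong to $V$. For $a'<a$, the positive function $v+a-a'$ solves \eqref{gap}, and so $N(a')=0$.

For the triple integrator this is no longer true. Let
\[
\sigma(t):=\sgn(t-\tfrac1{20}),\qquad g:=5000\,t\,(t-\tfrac1{20})+P\sigma.
\]
By \eqref{gap}, $v(1,g)=5000\,t(t-\frac1{20})$, so $N(1)=1$. Since $K_0(t)=9-36t+30t^2$, we have $g(0)=\langle K_0,\sigma\rangle=\frac3{16}>0$. Expansion in Legendre polynomials gives $|(P\sigma)(t)|\le\|K_t\|\le\sqrt{1+3+5}=3$ on $[0,1]$. Hence $g(\frac1{40})\le-\frac18$ and $g(1)>0$. As $v(a,g)\to g$ when $a\to0$, we get $N(a)=2$ for all small $a$. Thus tightening the bound adds a switching.

\section{Conclusion}\label{sec:conc}

The bang--bang theorem of~\cite{BKM} cannot be supplemented by monotonicity in the control bound, or by a polynomial estimate for the number of changes of switching structure, if all end states are allowed. Nor can a polynomial estimate be recovered on any family of controllable time-invariant single-input systems with real eigenvalues and unbounded order. On each such family, a continuation method that tracks the exact structure needs superpolynomially many updates in the worst case.

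Our bounds do not match. For the chain of $n$ integrators, the logarithm of the worst-case number of changes lies between constant multiples of $\sqrt n$ and $n\log n$, and we do not know its true order. We also do not know whether Theorem~\ref{thm:one} holds without (C). Finally, the constructions use several nested small parameters, and we give no estimate for the size of the open sets of initial states. They imply nothing about the cost of solving the problem approximately, or for one value of $a$. The expected number of changes for random end states would be a natural next question.

\end{document}
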